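# The Price of Safety in Expectation in Private Resilient Vector Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract**—Private resilient consensus algorithms are commonly asked to keep the *expected* final value in the convex hull of the normal agents' initial states. We ask how much variance this requirement costs. Consider $n>(d+1)f$ agents with initial states in $[0,1]^d$, at most $f\ge1$ of them faulty, whose entire communication satisfies $\rho$-concentrated geo-privacy. We show that no protocol meets the requirement exactly. We then allow the expectation to lie within distance $\beta$ of the hull and study the least standard deviation as $\beta\to0$, with $n,f,d,\rho$ fixed. If faulty agents merely hold wrong initial states, it is $\Omega(\beta^{-(d+1)f})$. With broadcast, this order is attained for $d=1$. For each fixed $d$ and $n\ge(d+2)f$, the exponent is attained up to a factor that tends to $1$ as $f\to\infty$. Adding Gaussian noise to the states is exponentially worse. Against Byzantine agents who see earlier messages, the optimum is $\exp(\Theta(1/(\rho\beta^2)))$ given broadcast and a trusted common coin. Without the coin, $\beta$ cannot fall below a positive threshold, whatever the variance.

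## I. Introduction

In resilient vector consensus, the normal agents of a network must agree on a point in the convex hull of their initial states, although up to $f$ agents are faulty. In a complete synchronous network with broadcast, this is possible in $\mathbb R^d$ exactly when $n>(d+1)f$ [2], [3]. Centerpoints provide an iterative solution [4].

Noise that hides the initial states can push the final value out of the hull. Liu *et al.* [1] therefore ask only that the expected states stay in the hull, and they separately bound the variance of the final value. We call the first requirement *safety in expectation*. Their algorithm, PP-ADRC, combines centerpoints with decaying Gaussian noise and satisfies concentrated geo-privacy (CGP) [5].

It is natural to ask whether the two guarantees constrain each other. Without faults they do not, because the average of the noisy states is unbiased. They also do not for a trusted curator in one dimension, who can release the median plus Gaussian noise. We show that a single faulty agent changes the answer when there is no curator. Three lines of work are closest.

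**Private consensus.** Nozari *et al.* [6] showed that a private algorithm cannot converge to the exact average, and they designed optimal unbiased algorithms. Fiore and Russo [7] combined Laplace noise with a resilient scalar rule, and [1] treats vectors. These works give no lower bound on the bias of resilient protocols.

**Privacy together with robustness.** Lower bounds are known for manipulation of locally private protocols [8], contaminated private estimation [9], distributed learning [10], and central aggregation [11]. They concern the total error. Hence they do not exclude an error of mean zero, which is all that safety in expectation asks for.

**Bias of estimators.** Kamath *et al.* [12] proved a trade-off between bias, accuracy and privacy for a curator who estimates a mean. It comes from unbounded data and disappears on a bounded domain. Hirano and Porter [13] showed that nondifferentiable functionals have no locally unbiased estimators. Our obstruction is related to theirs, but in our problem both the target point in the hull and the distribution of the messages may be chosen freely.

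This freedom is the main difficulty. A lower bound must cover every aggregation rule, every noise distribution and infinitely many rounds of interaction. An upper bound must estimate a centerpoint at a resolution far below the noise level. Our contributions, for initial states in $[0,1]^d$ and fixed $n>(d+1)f$, $f\ge1$ and $\rho$, are as follows.

- Keeping the expectation within $\beta$ of the hull requires standard deviation $\Omega(\beta^{-(d+1)f})$, even if the faulty agents follow the protocol (Theorem 1). In particular, $\beta=0$ is impossible, so [1, Theorem 1] cannot hold as stated.
- For such faults, broadcast protocols attain this bound when $d=1$ (Theorem 3). For fixed $d$ and $n\ge(d+2)f$, they attain the exponent $(d+1)f+o(f)$ (Theorem 4). Every protocol that sends messages of the PP-ADRC form needs $\exp(\Omega(1/\beta))$ (Theorem 2).
- Against Byzantine agents who see earlier messages, the price is $\exp(\Theta(1/(\rho\beta^2)))$ with broadcast and a common coin (Theorem 5). Without the coin, small $\beta$ is unattainable (Theorem 6).

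Sections II and III give the preliminaries, the model and the algorithms. Sections IV and V contain the lower and upper bounds for wrong initial states. Section VI treats Byzantine agents, and Section VII concludes.

## II. Preliminaries

**Basic Notations:** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $e_j$ for the coordinate vectors, and $\|U\|_p$ for the $L^p$ norm of a random variable. Logarithms are natural unless a base is shown. For tuples of states, $\operatorname{dist}(\mathbf x,\mathbf x')=\max_i\|x_i-x_i'\|$. Throughout,
$$f\ge1,\qquad \kappa=(d+1)f,\qquad n>\kappa .$$
The positive constants $c,C$ depend only on $n,f,d$ and may change between occurrences.

**Centerpoints:** Any $m$ points of $\mathbb R^d$ have a centerpoint $z$, meaning that every closed halfspace containing $z$ contains at least $m/(d+1)$ of them [14]. If all such halfspaces contain more than $f$ of the points, then by separation $z$ lies in the convex hull of any $m-f$ of them.

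**Privacy Notions:** For $\alpha>1$, the Rényi divergence is $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_Q(dP/dQ)^\alpha$. It is infinite unless $P\ll Q$.

**Definition 1** ($\rho$-CGP [5], [1]). A family of laws $(P_{\mathbf x})$ is $\rho$-CGP, where $\rho>0$, if
$$D_\alpha(P_{\mathbf x}\|P_{\mathbf x'})\le\alpha\rho\operatorname{dist}(\mathbf x,\mathbf x')^2\quad\text{for all }\mathbf x,\mathbf x'\text{ and }\alpha>1 .$$

Two Gaussians with covariance $s^2I$ and means $\mu,\mu'$ have $D_\alpha=\alpha\|\mu-\mu'\|^2/(2s^2)$. A divergence bound that holds conditionally on input-independent public randomness also holds unconditionally. If $|\log(dP/dQ)|\le\varepsilon$, then by [15]
$$D_\alpha(P\|Q)\le\min\{\varepsilon,\alpha\varepsilon^2/2\}.\tag{1}$$

**Two Classical Inequalities:** By Bernstein's inequality, a polynomial of degree at most $k$ that is bounded by $B$ on $[-r,r]$ has derivative at most $kB/r$ in absolute value at $0$. By Burkholder's inequality [16], if $U'$ is the sum of a fixed subset of the increments of the martingale $\mathbb E[U\mid\mathcal Y_t]$, then
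$$\mathrm P\{|U'|\ge\lambda\}\le2\|U\|_1/\lambda\qquad(\lambda>0).\tag{2}$$

## III. Problem Formulation and Algorithm Design

### A. Network Model

Agent $i$ holds $x_i\in[0,1]^d$. A protocol proceeds in steps $t=1,2,\dots$, each with a fixed owner. At a step owned by $i$, that agent broadcasts a message $Y_t$, drawn from a Markov kernel that depends on $x_i$ and the earlier messages $Y_{<t}$. Messages lie in standard Borel spaces. A step may instead be owned by a *common coin*, a trusted source whose kernel depends on no initial state.

The state of agent $i$ at time $t$ is a measurable function of $x_i$ and $Y_{\le t}$. Let $\mathcal Y_t=\sigma(Y_{\le t})$, and let $P_{\mathbf x}$ be the law of the transcript $Y$ when everyone follows the protocol.

Synchronous algorithms on a given sequence of directed graphs fit this model. One lists the messages of each round in some order, and each kernel ignores the messages its owner has not received. Thus broadcast only strengthens our lower bounds.

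An unknown set $\mathcal F$ with $0\le|\mathcal F|\le f$ is faulty, in one of two senses.

1. *Wrong inputs.* Faulty agents follow the protocol from arbitrary states in $[0,1]^d$, as after a sensor failure. This is the incorrect-input model of [17] without crashes.
2. *Byzantine agents.* Faulty agents replace their kernels by arbitrary kernels of the earlier messages. The choice of kernels may depend on $\mathbf x$.

### B. Privacy Attackers

As in [1], an eavesdropper reads every message. We therefore require that $(P_{\mathbf x})$ be $\rho$-CGP.

### C. Algorithm Design

Each algorithm below ends with all agents adopting a value $\xi$ computed from the transcript. The first two are meant for wrong inputs, so agent 1 can draw and broadcast their public randomness.

The scalar algorithm folds each state along a random zigzag before adding noise. Its use of random signs comes from sketching [18]. Let $m=2f+1$, and let $\operatorname{Maj}(u)=\sum_Ac_A\prod_{i\in A}u_i$ be the multilinear extension of the majority function on $\{0,1\}^m$. Note that $c_A=0$ for $|A|\le f$.

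> **Algorithm 1** ($d=1$, integer $N\ge1$, $h=1/N$).
> 1. Draw $A$ uniformly from the $4^f$ subsets of $[m]$ with more than $f$ elements. Independently for each $k\in[N]$, draw signs $(\sigma_{i,k})_{i\in A}$ uniformly subject to $\prod_{i\in A}\sigma_{i,k}=1$.
> 2. Put $a_k(x)=\min\{1,\max\{0,Nx-k+1\}\}$. Each $i\in A$ sends $y_i=h\sum_k\sigma_{i,k}a_k(x_i)+\eta_i$, where $\eta_i\sim\mathcal N(0,m/(2\rho))$.
> 3. Set $\xi=4^fc_Ah^{1-|A|}\prod_{i\in A}y_i$.

For vectors, let $\Gamma=\{0,1/N,\dots,1\}^d$ and $\kappa<m\le n$. A *sum-query tree* is a finite decision tree on inputs $\gamma\in\Gamma^m$. Each query returns $\sum_i\phi_i(\gamma_i)$, where the maps $\phi_i$ depend on the node and take integer vectors as values. We count only the leaves that some input reaches.

The tree is *safe* if its output $G(\gamma)$ is within $\sqrt d/N$ of $\operatorname{conv}\{\gamma_i:i\in[m]\setminus\mathcal F\}$ for all $\gamma$ and all $|\mathcal F|\le f$. Concatenating the queries along a path shows that each leaf is reached exactly when one equation
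$$\sum_{i\le m}\Phi_i(\gamma_i)=b\quad\text{in }\mathbb Z^r\tag{3}$$
holds. Let $R(x)\in\Gamma$ round the coordinates of $x$ to adjacent grid values, independently and without bias. Write $\mathrm e(s)=\exp(2\pi\sqrt{-1}\,s)$.

> **Algorithm 2** (a safe tree with $W$ leaves).
> 1. Draw a uniform leaf, with equation (3) and output $z$. Draw $\omega$ uniformly from $[0,1]^r$.
> 2. Put $u_i(x)=\mathbb E_R\,\mathrm e(\langle\omega,\Phi_i(R(x))\rangle)$. Each $i\le m$ sends $y_i=u_i(x_i)+\eta_i\in\mathbb C$. The real and imaginary parts of $\eta_i$ are independent $\mathcal N(0,2mdN^2/\rho)$.
> 3. Set $\xi=Wz\operatorname{Re}\big(\mathrm e(-\langle\omega,b\rangle)\prod_iy_i\big)$.

The last algorithm makes a rare but accurate release and reweights it. It adapts the "name-and-shame" estimator of [12] to CGP.

> **Algorithm 3** (Byzantine agents, $h>0$, $p=\exp(-n^2d/(\rho h^2))$).
> 1. The common coin shows heads with probability $p$. On tails, set $\xi=0$ and stop.
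> 2. On heads, each agent sends $x_i+\eta_i$, where $\eta_i$ has independent Laplace coordinates of scale $h$.
> 3. Project the $n$ messages onto $[0,1]^d$, replacing malformed ones by $0$. Let $z$ be their lexicographically least centerpoint, and set $\xi=z/p$.

### D. Problem of Interest

**Definition 2.** A protocol is *admissible* for a fault model if it is $\rho$-CGP and, in every execution allowed by that model, the normal states converge in mean square to a common square-integrable $\xi$. It is *$\beta$-safe* if, in every such execution, $\mathbb E\xi$ is within distance $\beta$ of $\operatorname{conv}\{x_i:i\notin\mathcal F\}$. Its *standard deviation* $S$ is the supremum of $(\mathbb E\|\xi-\mathbb E\xi\|^2)^{1/2}$ over these executions.

Safety in expectation in the sense of [1] implies $0$-safety. Let $S_{\rm W}(\beta)$ and $S_{\rm B}(\beta)$ be the infima of $S$ over admissible $\beta$-safe protocols, for wrong inputs and for Byzantine agents respectively. A common coin is allowed in both. We address three questions.

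1. How fast do $S_{\rm W}$ and $S_{\rm B}$ grow as $\beta\to0$?
2. Can Gaussian noise added to the states attain the optimal growth for wrong inputs?
3. Is the common coin needed against Byzantine agents?

## IV. Lower Bound Analysis

We first show that privacy makes the expected final value close to a function with only low-order interactions between agents. We then show that no such function is safe.

### A. Structure of Private Protocols

**Lemma 1.** For an admissible protocol, a single function $\xi(Y)$ is the final value under every $P_{\mathbf x}$. It is also the final value in every allowed execution whose transcript law is absolutely continuous with respect to $P_{\mathbf x}$.

*Proof.* By CGP, all the $P_{\mathbf x}$ are mutually absolutely continuous. If $x_i=x_i'$, the states of agent $i$ are the same functions of $Y$ under $\mathbf x$ and $\mathbf x'$. Convergence in probability survives an absolutely continuous change of measure, so the two limits agree almost surely. Since $n\ge2$, any two inputs each share an entry with some third input. This proves the first claim. The same change of measure, applied to one normal agent, proves the second. ∎

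For a fixed $\mathbf x$, let $\mathcal H_i$ be the closed subspace of $L^2(P_{\mathbf x})$ consisting of the mean-zero variables $M$ whose martingale $M_t=\mathbb E[M\mid\mathcal Y_t]$ changes only at steps owned by $i$. Part (a) below is the rectangle property of communication protocols [19].

**Lemma 2.** Let $\operatorname{dist}(\mathbf x,\mathbf x')\le h$ and $\tau=\sqrt\rho\,h$. Let $\mathbf x^A$ agree with $\mathbf x'$ on $A\subseteq[n]$ and with $\mathbf x$ elsewhere. For a $\rho$-CGP protocol, put $L_i=dP_{\mathbf x^{\{i\}}}/dP_{\mathbf x}$. Then:

(a) $dP_{\mathbf x^A}/dP_{\mathbf x}=\prod_{i\in A}L_i$, and $L_i-1\in\mathcal H_i$.

(b) Under $P_{\mathbf x}$, $\|L_i-1\|_p\le e^7\sqrt p\,\tau$ for $1\le p\le\tau^{-2}$.

*Proof.* At a step $t$ owned by $i$, let $k_t$ and $k_t'$ be the densities of the kernels for $x_i$ and $x_i'$ with respect to their average. On $\mathcal Y_T$, the likelihood ratio of $\mathbf x^A$ to $\mathbf x$ is the product of $k_t'/k_t$ over the steps $t\le T$ owned by members of $A$. Martingale convergence as $T\to\infty$ gives (a). Square integrability follows from CGP with $\alpha=2$.

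For (b), put $Z=\log L_i$. CGP in both directions gives $\mathbb Ee^{\pm sZ}\le e^{s(s+1)\tau^2}$ for $s>1$. Let $\lambda=\sqrt p/\tau\ge p$. Since $|Z|\le(p/\lambda)e^{\lambda|Z|/p}$,
$$|L_i-1|^p\le|Z|^pe^{p|Z|}\le(p/\lambda)^pe^{2\lambda|Z|}.$$
The right side has expectation at most $2e^{6p}(\sqrt p\,\tau)^p$. ∎

### B. Interaction Order of Safe Rules

A function of a coloring $\chi\in\{0,\dots,d\}^n$ has *order at most $\kappa$* if it is a sum of functions that each depend on at most $\kappa$ entries. Call color $j$ *rare* in $\chi$ if it occurs at most $f$ times. The next proof uses symmetrization in the manner of [20].

**Lemma 3.** There is $a=a(n,f,d)>0$ with the following property. If real functions $q_0,\dots,q_d$ have order at most $\kappa$ and sum to $1$, then $|q_j(\chi)|\ge a$ for some $\chi$ and some $j$ that is rare in $\chi$.

*Proof.* Suppose first that $q_j(\chi)=0$ whenever $j$ is rare in $\chi$. In indeterminates $s_0,\dots,s_d$, set
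$$Q_j=\sum_\chi q_j(\chi)\prod_{i=1}^ns_{\chi_i},\qquad \ell=s_0+\dots+s_d .$$
The vanishing assumption shows that $s_j^{f+1}$ divides $Q_j$. Also $\ell^{n-\kappa}$ divides $Q_j$, because summing over an entry on which a term does not depend produces a factor $\ell$. These two divisors are coprime, and $\sum_jQ_j=\ell^n$. Hence
$$\ell^{\kappa}=\sum_{j=0}^ds_j^{f+1}R_j$$
for some polynomials $R_j$. The monomial $(s_0\cdots s_d)^f$ has a positive coefficient on the left and does not occur on the right. This is a contradiction.

As $(q_j)$ varies, the vector of values $q_j(\chi)$ with $j$ rare in $\chi$ ranges over a finite-dimensional affine space. We have shown that this space misses the origin, so it has positive distance from the origin in the maximum norm. ∎

**Theorem 1.** If $0<\beta\le c\min\{1,\rho^{-1/2}\}$, then
$$S_{\rm W}(\beta)\ge\frac c{\sqrt\rho}\left(\frac1{\sqrt\rho\,\beta}\right)^{(d+1)f}.$$
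Moreover, no admissible protocol is $0$-safe against wrong inputs.

*Proof.* Take an admissible $\beta$-safe protocol. Put $h=2\sqrt d\,\beta/a$ and $\tau=\sqrt\rho\,h$. For small $c$ we have $h\le1$ and $e^7\sqrt{2n}\,\tau\le1$.

Consider the simplex with vertices $v_0=0$ and $v_j=he_j$. Its barycentric coordinates $b_0,\dots,b_d$ are affine, sum to $1$, and are $(\sqrt d/h)$-Lipschitz. Let $g(\chi)$ be $\mathbb E\xi$ when $x_i=v_{\chi_i}$ for all $i$. If $j$ is rare in $\chi$, the agents of color $j$ may all be faulty, and then $b_j$ vanishes on the normal hull. Therefore
$$|b_j(g(\chi))|\le\sqrt d\,\beta/h=a/2.\tag{4}$$

Let $L_{i,j}$ be the likelihood ratio for moving agent $i$ to $v_j$ from the all-zero input. By Lemmas 1 and 2(a),
$$g(\chi)=\mathbb E_{\mathbf 0}\Big[\xi\prod_iL_{i,\chi_i}\Big]=\sum_{A\subseteq[n]}g_A(\chi),\qquad g_A(\chi)=\mathbb E_{\mathbf 0}\Big[\xi\prod_{i\in A}(L_{i,\chi_i}-1)\Big].$$
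Every subproduct of the $L_{i,\chi_i}$ has mean $1$. Hence the product in $g_A$ has mean zero when $A\ne\emptyset$, and we may center $\xi$ there. Let $S_0\le S$ be the standard deviation at the all-zero input. Hölder's inequality and Lemma 2(b) give
$$\|g_A(\chi)\|\le S_0\prod_{i\in A}\|L_{i,\chi_i}-1\|_{2|A|}\le S_0\big(e^7\sqrt{2n}\,\tau\big)^{|A|}.$$
Thus $\tilde g=\sum_{|A|\le\kappa}g_A$ is within $CS_0\tau^{\kappa+1}$ of $g$.

The functions $q_j=b_j\circ\tilde g$ have order at most $\kappa$ and sum to $1$. Lemma 3 and (4) yield $a\le a/2+CS_0\tau^{\kappa+1}/h$, so $S_0\ge c\rho^{-1/2}\tau^{-\kappa}$. This is the stated bound. A $0$-safe protocol would satisfy it for every small $\beta$, although its $S_0$ is finite. ∎

**Remark 1.** Run PP-ADRC on a large complete graph, with prescribed step sizes and any measurable choice of centerpoints. It is CGP by [1, Theorem 4]. The conclusion of [1, Theorem 1] would make it admissible and $0$-safe against one wrong input, which Theorem 1 excludes. The proof in [1] discards terms $\mathbb E[\Psi_{t+1,q+1}\mathbf H(q)\mathbf v(q)]$ because the noise $\mathbf v(q)$ is centered. However, the centerpoint weights in $\Psi$ and $\mathbf H$ depend on that noise. By (1), passing to Laplace noise and pure geo-privacy does not avoid the obstruction.

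### C. Gaussian Noise Added to the States

Call a protocol *additive Gaussian* if each message of an agent $i$ has the form
$$Y_t=a_tx_i+b_t(Y_{<t})+\eta_t,\qquad\eta_t\sim\mathcal N(0,s_t^2I_d).$$
Here the scalars $a_t$ and $s_t>0$ are deterministic, and the noises are independent. The maps $b_t$ and the final value are unrestricted. PP-ADRC with prescribed step sizes has this form, with $a_t$ a product of factors $1-\gamma_i(\cdot)$.

**Theorem 2.** Put $r=\frac12\min\{1,(2\rho)^{-1/2}\}$ and let $\beta>0$. Every admissible additive Gaussian protocol that is $\beta$-safe against one wrong input has
$$S\ge\beta\big(2^{\,r/(2(n+1)\beta)-1}-2\big).$$

*Proof.* Assume $S<\infty$. Start with all agents at the center of the cube, and move those in $A$ by $ue_1$, where $|u|\le r$. Let $\varphi_A(u)$ be the resulting mean of the first coordinate $\xi_1$.

The likelihood ratio of this move is $\exp(uG_A-u^2v_A/2)$. Here $G_A=\sum a_t\eta_{t,1}/s_t^2$, summed over the steps owned by members of $A$, is centered Gaussian with variance $v_A$. CGP on every finite horizon gives $v_A\le2\rho$. Expanding the ratio in Hermite polynomials and using Cauchy–Schwarz, we find that the coefficient of $u^k$ in $\varphi_A$ is at most $S(2\rho)^{k/2}/\sqrt{k!}$ in absolute value for $k\ge1$.

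Take $k=\lceil\log_2(2+S/\beta)\rceil$. On $[-r,r]$, the Taylor polynomial of degree $k$ differs from $\varphi_A$ by at most $S2^{-k}\le\beta$. Safety gives $|\varphi_{\{i\}}(u)-\frac12|\le\beta$ and $|\varphi_{[n]}(u)-\frac12-u|\le\beta$. By Bernstein's inequality,
$$|\varphi_{\{i\}}'(0)|\le2\beta k/r,\qquad|\varphi_{[n]}'(0)-1|\le2\beta k/r .$$
The derivative $\varphi_A'(0)=\mathbb E[\xi_1G_A]$ is additive in $A$. Hence $1\le2(n+1)\beta k/r$, which rearranges to the claim. ∎

## V. Privacy and Accuracy Analysis

We now show that Algorithms 1 and 2 pay only a polynomial price.

### A. Scalar States

**Theorem 3.** Let $d=1$ and $0<\beta\le\min\{1,1/\rho\}$. With $N=\lceil1/\beta\rceil$, Algorithm 1 is admissible and $\beta$-safe against wrong inputs, and $S\le C\rho^{-1/2}(\sqrt\rho\,\beta)^{-2f}$. Hence, as $\beta\to0$,
$$S_{\rm W}(\beta)=\Theta\big(\rho^{-1/2}(\sqrt\rho\,\beta)^{-2f}\big).$$

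*Proof.* The map $w_i(x)=h\sum_k\sigma_{i,k}a_k(x)$ is continuous with slopes $\pm1$. At most $m$ agents send such a value, each with noise variance $m/(2\rho)$. This gives $\rho$-CGP.

Fix $A$. For each $k$, any proper subfamily of the signs $(\sigma_{i,k})_{i\in A}$ is independent and uniform. So $\mathbb E\prod_{i\in A}\sigma_{i,k_i}$ is $1$ if all the $k_i$ coincide and $0$ otherwise. It follows that $\mathbb E[\prod_iy_i\mid A]=h^{|A|}\sum_k\prod_{i\in A}a_k(x_i)$, and
$$\mathbb E\xi=h\sum_{k=1}^N\operatorname{Maj}\big(a_k(x_1),\dots,a_k(x_m)\big).$$
Let $\mu$ be the median of $x_1,\dots,x_m$, which lies in the normal hull. The $k$th value of $\operatorname{Maj}$ is $1$ if $kh\le\mu$, is $0$ if $(k-1)h\ge\mu$, and always lies in $[0,1]$. Thus $|\mathbb E\xi-\mu|\le h\le\beta$.

Since $|A|\ge2$, the signs of one agent are independent and uniform. Khintchine's inequality gives $\|w_i(x_i)\|_{2m}\le C\sqrt h\le C\rho^{-1/2}$, so $\|y_i\|_{2m}\le C\rho^{-1/2}$. As $\sqrt\rho\,h\le1$, Hölder's inequality gives $\|\xi\|_2\le Ch(\sqrt\rho\,h)^{-m}$. Finally $h\ge\beta/2$. The matching lower bound is Theorem 1. ∎

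**Remark 2.** Running Algorithm 1 in each coordinate with budget $\rho/d$ brings the expectation within $\beta$ of the *bounding box* of the normal states at a price $O(\beta^{-2f})$. For the convex hull, the exponent is at least $(d+1)f$, however many normal agents there are.

### B. Vector States

**Lemma 4.** Given a safe tree on $\Gamma^m$ with $W$ leaves, Algorithm 2 is admissible and $(2\sqrt d/N)$-safe against wrong inputs, and
$$S\le2\sqrt d\,W(1+4mdN^2/\rho)^{m/2}.$$

*Proof.* The function $u_i$ interpolates values of modulus one, multilinearly on each grid cell. So $|u_i|\le1$, and $u_i$ is $2\sqrt d\,N$-Lipschitz. The chosen variance then gives $\rho$-CGP.

The mean of $\mathrm e(\langle\omega,\sum_i\Phi_i(\gamma_i)-b\rangle)$ over $\omega$ is the indicator of (3). Averaging over the noise, $\omega$ and the leaf therefore gives
$$\mathbb E\xi=\mathbb E\,G\big(R(x_1),\dots,R(x_m)\big),$$
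with independent roundings. Rounding moves each point by at most $\sqrt d/N$. Hence every value of $G$ in this average is within $2\sqrt d/N$ of the normal hull, and by convexity so is the average. The bound on $S$ follows from $\|z\|\le2\sqrt d$, $\mathbb E|y_i|^2\le1+4mdN^2/\rho$, and the conditional independence of the $y_i$. ∎

The price is thus of order $WN^m$. We need $m$ close to $\kappa$ and a tree with $N^{o(m)}$ leaves, so the tree cannot read all the points. We use rescaling toward Forster's radial isotropic position [21]. This tool has been applied to infer halfspace labels [22] and to find approximate centerpoints [23], [24]. The weighted mean of [24] guarantees depth $m/(2(d+1))$, which would double our exponent, so we apply the rescaling recursively.

**Lemma 5.** Put $\theta=1/(2(d+1))$. There is $K=K(d)\ge d+1$ such that, for all integers $m,J\ge1$ with
$$m\Big(\frac1{d+1}-(1-\theta)^J\Big)>f,\tag{5}$$
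there is a safe tree on $\Gamma^m$ with $O_{m,d,J}\big(N^{6dK^{J+1}\log(m+1)}\big)$ leaves.

*Proof.* The proof has three parts.

*General position.* Following [25], fix a prime $q>m^d$ and set
$$p_i=\gamma_i+(i,i^2,\dots,i^d)/(qN),\qquad w_i=(1,p_i)\in\mathbb R^{d+1}.$$
Then $\|p_i-\gamma_i\|\le\sqrt d/N$ and $\|w_i\|\le2\sqrt{d+1}$. For distinct indices, $(qN)^d\det(w_{i_0},\dots,w_{i_d})$ is an integer congruent modulo $q$ to a Vandermonde determinant that $q$ does not divide. Hence
$$|\det(w_{i_0},\dots,w_{i_d})|\ge(qN)^{-d}.\tag{6}$$

*Splitting a set of agents.* Put $\delta=1/(6\sqrt{d+1})$. Fix a $\delta$-net of the unit sphere in $\mathbb R^{d+1}$ and let $K$ be its size. The net spans $\mathbb R^{d+1}$, so $K\ge d+1$.

To split $A\subseteq[m]$ with $|A|\le d$, read its points. For larger $A$, start from $T=I$ and proceed as follows.

1. Let $v_i=Tw_i/\|Tw_i\|$, and let the *label* $\hat v_i$ be a nearest net point. Query the histogram of the labels in $A$.
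2. If, for some unit vector $u$, fewer than $\theta|A|$ agents of $A$ have $|\langle u,\hat v_i\rangle|>\delta$, replace $T$ by $(I+uu^\top)T$ and return to step 1. Here $u$ is chosen as a function of the histogram.
3. Otherwise query all the labels in $A$, partition $A$ by label, and stop.

The matrix $T$ is determined by earlier answers, so these are all sum queries. To bound their number, consider
$$V(T)=\frac1{|A|}\sum_{i\in A}\log\|Tw_i\|-\frac{\log\det T}{d+1}.$$
An update doubles $\det T$ and multiplies $\|Tw_i\|^2$ by $1+3\langle u,v_i\rangle^2$. This factor is at most $1+12\delta^2$ outside a $\theta$-fraction of $A$, and it is always at most $4$. So $V$ changes by at most
$$6\delta^2+\theta\log2-\frac{\log2}{d+1}\le-\frac1{6(d+1)}.$$
Initially $V\le\log(2\sqrt{d+1})$. Hadamard's inequality and (6), averaged over the $(d+1)$-subsets of $A$, give $V\ge-d\log(qN)/(d+1)$. There are therefore at most $6d\log N+O_{m,d}(1)$ updates.

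A histogram has at most $(m+1)^K$ values, and the last query has at most $K^m$. So one splitting has $O_{m,d}(N^{6dK\log(m+1)})$ outcomes. This also covers the case $|A|\le d$, which has at most $(N+1)^{d^2}$ outcomes.

*Recursion and output.* Split $[m]$, then split each label class, and continue for $J$ levels. At most $K^J$ splittings occur, which gives the stated number of leaves.

Let $\gamma$ and $\gamma^*$ reach the same leaf, and let $u\in\mathbb R^{d+1}$ be nonzero. Consider a splitting with final matrix $T$, and let $u'$ be the normalization of $T^{-\top}u$. The number $\langle u,w_i\rangle$ has the sign of $\langle u',v_i\rangle$. This is the sign of $\langle u',\hat v_i\rangle$ whenever $|\langle u',\hat v_i\rangle|>\delta$. By the stopping rule, the signs for $\gamma$ and $\gamma^*$ therefore agree on label classes that together hold at least $\theta|A|$ agents. They also agree on sets that were read completely. By induction on the level, the signs differ for at most $(1-\theta)^Jm$ agents.

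At each leaf, fix one input $\gamma^*$ that reaches it, and output a centerpoint $z$ of its perturbed points $p_i^*$. Every closed halfspace containing $z$ holds at least $m/(d+1)$ of the $p_i^*$. By (5), it holds more than $f$ of the actual points $p_i$. So $z$ lies in the hull of any $m-f$ of the $p_i$, and the tree is safe. ∎

**Theorem 4.** The following bounds hold as $\beta\to0$, with implied constants depending on $f,d,\rho$.

(a) For every $n>\kappa$, $S_{\rm W}(\beta)=O(\beta^{-(d+1)(\kappa+1)})$.

(b) There are $c_d\in(0,1)$ and $C_d$, depending only on $d$, such that $n\ge(d+1)f+f^{1-c_d}$ implies
$$S_{\rm W}(\beta)=O\big(\beta^{-(d+1)f-C_df^{1-c_d}}\big).$$

*Proof.* Take $N=\lceil2\sqrt d/\beta\rceil$ in Lemma 4. For (a), let $m=\kappa+1$, read all $m$ points, and output a centerpoint. Then $W\le(N+1)^{dm}$.

For (b), set $c_d=\theta/(2\log K)<1/4$, $s=\lceil f^{1-c_d}\rceil$ and $m=\kappa+s$. Then $m\le\min\{n,(d+2)f\}$. Let
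$$J=\big\lfloor\theta^{-1}\log\big((d+1)m/s\big)\big\rfloor+1 .$$
Then $(1-\theta)^J<s/((d+1)m)$, which is equivalent to (5). Moreover,
$$K^{J+1}\le K^2\big((d+1)m/s\big)^{(\log K)/\theta}=O_d(\sqrt f\,).$$
By Lemmas 4 and 5, the exponent of $N$ is at most $\kappa+s+O_d(\sqrt f\log(m+1))\le\kappa+C_df^{1-c_d}$. ∎

**Remark 3.** Liu *et al.* [1] ask whether Gaussian noise is optimal under CGP. For the present objective, Theorems 2–4 give an exponential gap between adding it to the states and the best protocol. Algorithms 1 and 2 still use Gaussian noise, but they add it to a rapidly oscillating function of the state.

## VI. Byzantine Analysis

A Byzantine agent can reweight the transcript by any density that changes only at its own steps. This is reminiscent of attacks on collective coin flipping [26], and one such agent suffices for both lower bounds below.

**Lemma 6.** Let a protocol be admissible and $\beta$-safe against one Byzantine agent. Suppose the first coordinates of $x_1,\dots,x_n$ lie in an interval of length $h$. Then every $M\in\mathcal H_i$ with $|M|\le1$ satisfies $|\mathbb E_{\mathbf x}[\xi_1M]|\le h/2+\beta$.

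*Proof.* At each of its steps, let agent $i$ multiply its kernel by $(1+M_t)/(1+M_{t-1})$, keeping the original kernel where the denominator vanishes. By the martingale property, this is almost surely a probability kernel. Since $M_t$ does not change at other steps, the transcript has law $(1+M)P_{\mathbf x}$. The same applies to $-M$. By Lemma 1 and safety, both numbers $\mathbb E_{\mathbf x}[\xi_1(1\pm M)]$ lie in one interval of length $h+2\beta$. Subtracting them gives the claim. ∎

### A. With a Common Coin

Under CGP, likelihood ratios need not be bounded. We truncate them as in Gundy's decomposition [27].

**Lemma 7.** Let $M\in\mathcal H_i$, $\|M\|_4\le1$ and $0<\lambda\le1$. Put $\epsilon=\mathrm P\{\sup_t|M_t|>\lambda\}$. Then there is $\tilde M\in\mathcal H_i$ with $|\tilde M|\le2\lambda$ and $\|M-\tilde M\|_2\le4\lambda^{-1/4}\epsilon^{1/8}$.

*Proof.* Let $\Delta_t=M_t-M_{t-1}$, and let $\nu$ be the first time at which $|M_t|>\lambda$. Put $B_t=\mathbb E[\Delta_t\mathbf 1_{\nu=t}\mid\mathcal Y_{t-1}]$ and $U_t=\sum_{s\le t}|B_s|$. Define
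$$\tilde M=\sum_t\big(\Delta_t\mathbf 1_{t<\nu}+B_t\big)\mathbf 1_{U_t\le\lambda}.$$
Both $U_t$ and the event $\{t\le\nu\}$ are $\mathcal Y_{t-1}$-measurable, so the summands are martingale differences. They vanish at steps not owned by $i$. In any partial sum, the first terms add up to some $M_s$ with $s<\nu$, and the second terms add up to at most $\lambda$ in absolute value. Thus $\tilde M\in\mathcal H_i$ and $|\tilde M|\le2\lambda$.

By Cauchy–Schwarz, $\mathbb EU_\infty\le(\sum_t\mathbb E\Delta_t^2)^{1/2}\sqrt\epsilon\le\sqrt\epsilon$. On the event $\{\nu=\infty,\ U_\infty\le\lambda\}$ we have $|M-\tilde M|^2\le U_\infty$. The complementary event has probability at most $2\sqrt\epsilon/\lambda$, and $\|M-\tilde M\|_4\le3$. Hence
$$\mathbb E|M-\tilde M|^2\le\sqrt\epsilon+9(2\sqrt\epsilon/\lambda)^{1/2}\le16\lambda^{-1/2}\epsilon^{1/4}.\qquad∎$$

**Theorem 5.** For all $\beta>0$ that are sufficiently small in terms of $n,f,d,\rho$,
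$$\frac c{\rho\beta^2}\le\log S_{\rm B}(\beta)\le\frac C{\rho\beta^2}.$$

*Proof.* *Lower bound.* Put $h=4\beta$ and $\tau=\sqrt\rho\,h$. Move the agents from $0$ to $he_1$ one at a time. By safety, $\mathbb E\xi_1$ increases by at least $2\beta$ in total. So at some input $\mathbf x$, moving some agent $i$ gives $\mathbb E_{\mathbf x}[\xi_1M]\ge2\beta/n$, where $M=L_i-1\in\mathcal H_i$.

Take $\lambda=1/(6n)$ and $p=(\lambda/(e^8\tau))^2$. For small $\beta$ we have $4\le p\le\tau^{-2}$, and Lemma 2(b) gives $\|M\|_p\le\lambda/e$. By Doob's maximal inequality, Lemma 7 applies with $\epsilon\le e^{-p}$. Lemma 6, applied to $\tilde M/(2\lambda)$, gives $|\mathbb E[\xi_1\tilde M]|\le6\lambda\beta=\beta/n$. Since $M-\tilde M$ has mean zero,
$$\beta/n\le\mathbb E\big[(\xi_1-\mathbb E\xi_1)(M-\tilde M)\big]\le4S(6n)^{1/4}e^{-p/8}.$$
Thus $S\ge c\beta\exp(c/(\rho\beta^2))$, which gives the lower bound for small $\beta$.

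*Upper bound.* Run Algorithm 3 with $h=\beta/\sqrt{2nd}$, and let $p$ now denote its probability of heads. On heads, $z$ lies in the hull of the projected normal messages. It is therefore within $\max_{i\notin\mathcal F}\|\eta_i\|$ of the normal hull, and this maximum has mean at most $\sqrt{2nd}\,h=\beta$. Since $\mathbb E\xi=\mathbb E[z\mid\text{heads}]$, the protocol is $\beta$-safe. Also
$$S\le\sqrt{d/p}=\sqrt d\,\exp\big(n^3d^2/(\rho\beta^2)\big).$$

For privacy, put $b=n\sqrt d/h$ and $w=\sqrt{\alpha(\alpha-1)}\operatorname{dist}(\mathbf x,\mathbf x')$. Given heads, the log-likelihood ratio is at most $b\operatorname{dist}(\mathbf x,\mathbf x')$ in absolute value. By (1), the conditional value of $(\alpha-1)D_\alpha$ is at most $v=\min\{bw,b^2w^2/2\}$. We use $e^v-1\le ve^v$, $bw\le\rho w^2/2+b^2/(2\rho)$ and $p=e^{-b^2/\rho}$ to obtain
$$e^{(\alpha-1)D_\alpha(P_{\mathbf x}\|P_{\mathbf x'})}\le1+p\,\frac{b^2w^2}2e^{bw}\le1+\rho w^2e^{\rho w^2/2}\le e^{\rho w^2}.$$
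This is $\rho$-CGP. ∎

### B. Without a Common Coin

**Theorem 6.** Every protocol without a common coin that is admissible and $\beta$-safe against one Byzantine agent has
$$\beta\ge\frac{\min\{1,1/(2\sqrt\rho)\}}{18n^2}.$$

*Proof.* We may assume $\beta>0$, since a $0$-safe protocol is $\beta$-safe for all $\beta$. Let all agents start at $ue_1$. The orthogonal projection $\Pi_i$ onto $\mathcal H_i$ keeps the martingale increments at the steps of agent $i$. Every step is owned by an agent, so
$$\xi_1-\mathbb E\xi_1=\sum_i\Pi_i\xi_1.\tag{7}$$

The set $\{M:|M|\le1\}$ is convex and weakly compact in $L^2$. The minimax theorem [28] and Lemma 6 with $h=0$ give
$$\inf_{U\perp\mathcal H_i}\|\xi_1+U\|_1=\sup_{|M|\le1}\ \inf_{U\perp\mathcal H_i}\mathbb E[(\xi_1+U)M]=\sup_{M\in\mathcal H_i,\ |M|\le1}\mathbb E[\xi_1M]\le\beta .$$
Since $\Pi_i(\xi_1+U)=\Pi_i\xi_1$, inequality (2) gives $\mathrm P\{|\Pi_i\xi_1|\ge8n\beta\}\le1/(4n)$. By (7) and $|\mathbb E\xi_1-u|\le\beta$,
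$$\mathrm P\{|\xi_1-u|<9n^2\beta\}\ge3/4.\tag{8}$$

Apply (8) with $u=0$ and with $u=u_0:=\min\{1,1/(2\sqrt\rho)\}$. By CGP with $\alpha\downarrow1$ and Pinsker's inequality, the two transcript laws are at total variation distance at most $\sqrt{\rho u_0^2/2}<1/2$. The two events in (8) therefore intersect, and $u_0<18n^2\beta$. ∎

**Remark 4.** For fixed $n$ and $d$, this threshold has the right order in $\rho$. Let each agent broadcast its state once, with noise $\mathcal N(0,\frac n{2\rho}I_d)$, and output a centerpoint of the projected messages. This protocol is $\rho$-CGP. By the safety argument in Theorem 5, it is $\min\{\sqrt d,\,n\sqrt{d/(2\rho)}\}$-safe.

## VII. Conclusion

When the whole transcript satisfies CGP, exact safety in expectation is unattainable in the presence of a faulty agent. Approaching it costs a polynomial standard deviation against wrong inputs, with the Tverberg bound $(d+1)f$ as a lower bound on the exponent. Against Byzantine agents, it costs an exponential standard deviation with a common coin and is impossible without one. The algorithms serve to locate these limits, and their individual outputs can lie far from the hull.

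For $d\ge2$ we have determined the exponent only up to $O_d(f^{1-c_d})$, and only when $n\ge(d+1)f+f^{1-c_d}$. Its exact value remains open, as does the optimal dependence of the constants on $n$.
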